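# Online Variable-size Drone Scheduling: The Price of Unknown Batteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In last-mile delivery with a truck and drones, each request occupies a drone for an interval of time and consumes part of its battery. In the *online variable-size drone scheduling* problem (OVDS) of Jana et al., the requests are known, but the drones arrive one at a time, with capacities that differ by a factor of at most $\alpha$. The aim is to finish with few drones, and the known algorithm is $(2\alpha+1)$-competitive. In this paper, we study how far this guarantee can be improved against an offline optimum $\mathsf{OPT}$ that receives the drones in the same order.

Let $\omega$ be the largest number of simultaneous deliveries. For $\alpha\ge4$, we construct equal-cost instances, with $\omega$ arbitrarily large and $\mathsf{OPT}\le3\omega/2$, that force any randomized algorithm to use $\mathsf{OPT}+(\alpha-2)\omega/8$ drones in expectation. We then give a deterministic polynomial-time algorithm that, knowing the maximum capacity, uses at most $2\,\mathsf{OPT}+(\alpha/8+2)\omega+24\alpha\omega^{2/3}$ drones. Thus the optimal coefficient of $\alpha\omega$ is exactly $1/8$, and for $\alpha\ge4$ the optimal asymptotic competitive ratio lies between $(\alpha+8)/10$ and $\alpha/8+4$. Finally, with no knowledge of the capacities, we obtain ratio $\alpha/2+3$ in general and ratio $3$ when any two intervals are nested or disjoint.

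## 1 Introduction

A truck can serve as a moving base for drones that carry parcels to customers. Murray and Chu [12] initiated the study of such systems. When the route of the truck is fixed, a delivery is described by a time interval and a battery cost. A drone can serve any set of disjoint intervals whose total cost fits in its battery. The authors in [9], [10] gave approximation algorithms for serving all the requests with few identical drones.

Jana et al. [8] introduced two online versions of this problem. In the first, the requests appear online. In the second, called OVDS, the requests are known, and a delivery unit asks for drones one at a time until all the requests are assigned. It learns the capacity of a drone only when that drone arrives. Their algorithm $\mathsf{VariableSizeDS}$ colors the intervals and serves the color classes one after another. It is $(2\alpha+1)$-competitive, where $\alpha$ is the ratio of the largest capacity to the smallest. We know of no later improvement and of no lower bound for OVDS.

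Packing known items into bins that arrive online was studied by Zhang [13] and by Boyar and Favrholdt [3]. Epstein, Favrholdt and Levin [4] added conflicts between the items, which gives the model closest to OVDS. That line of work charges for the total size of the bins used. OVDS charges for their number, so wasting one large drone may cost many small drones later.

In this work, we show that a linear dependence on $\alpha$ is unavoidable. However, $\alpha$ only has to multiply the number $\omega$ of simultaneous deliveries, which can be much smaller than the optimum. We determine the best possible coefficient of $\alpha\omega$.

### 1.1 Our Contribution

- For $\alpha\ge4$, we prove that any randomized algorithm can be forced to use $(\alpha-2)\omega/8$ drones more than the optimum in expectation, and has asymptotic ratio at least $(\alpha+8)/10$ (Theorem 1).
- We show that $\mathsf{VariableSizeDS}$ has ratio at least $\lceil2\alpha\rceil$, so a substantial improvement needs a different algorithm (Theorem 2).
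- We propose an $(\alpha/2+3)$-competitive algorithm that needs no information about future capacities. It is $3$-competitive when any two intervals are nested or disjoint (Corollary 1).
- When the maximum capacity is known, we match the coefficient $1/8$ in polynomial time. This gives asymptotic ratio at most $\alpha/8+4$ (Theorem 4).
- For known $\alpha\ge2$ and each fixed set of requests, we determine the best deterministic ratio up to an absolute constant factor (Theorem 5).

### 1.2 Preliminaries

As in [8], every drone can serve any single request. We scale the minimum capacity to $1$.

**Definition 1 (OVDS).** A set $\mathcal I$ of closed intervals with distinct endpoints is given, and each $I\in\mathcal I$ has a cost $c(I)\in(0,1]$. Drones with capacities $b_1,b_2,\ldots\in[1,\alpha]$ arrive on request. Before the next request, drone $i$ is irrevocably assigned pairwise disjoint intervals of total cost at most $b_i$. The goal is to assign all the intervals while requesting as few drones as possible.

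We write $\mathsf{ALG}$ for the number of drones requested by an algorithm. The offline optimum also pays for each request, so $\mathsf{OPT}$ is the least $m$ such that the first $m$ drones can serve $\mathcal I$. Our lower bounds remain valid if the optimum may skip drones for free, but our upper bounds use this definition.

An algorithm is *$\rho$-competitive* if always $\mathsf{ALG}\le\rho\,\mathsf{OPT}$. Its *asymptotic ratio* is the limit superior of the worst value of $\mathbb E[\mathsf{ALG}]/\mathsf{OPT}$ as $\mathsf{OPT}\to\infty$, with $\alpha$ fixed. The input does not depend on the random choices of the algorithm.

For $S\subseteq\mathcal I$, let $c(S)$ be its total cost and $\omega(S)$ the largest number of its intervals that share a point. A set of pairwise disjoint intervals is *independent*, and a *coloring* is a partition into independent sets, called classes. Greedy coloring in order of left endpoints uses exactly $\omega(S)$ classes. Put $W=c(\mathcal I)$, $\omega=\omega(\mathcal I)$ and $x^+=\max(x,0)$. Then $\mathsf{OPT}\ge\max(\omega,W/\alpha)$, which is all that the analysis in [8] uses about the optimum.

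For an integer $j\ge0$, define
$$F(j)=\max\{c(S):S\subseteq\mathcal I,\ \omega(S)\le j\},\qquad T(j)=\min\{F(j),\alpha j\}.$$
No $j$ drones can serve cost more than $T(j)$. A set attaining $F(j)$ can be found in polynomial time [2]. The point–interval incidence matrix is totally unimodular, so $F(j)$ is also the value of the linear program
$$\max\Big\{\sum_I c(I)x_I:\ 0\le x\le1,\ \sum_{I\ni t}x_I\le j\text{ for all }t\Big\}.$$
Hence $F$ and $T$ are concave and non-decreasing.

**Organization:** Section 2 proves the lower bounds. Section 3 turns any coloring into an online algorithm, and Section 4 constructs a coloring that attains the coefficient $1/8$. Section 5 treats a fixed set of requests. Section 6 concludes.

## 2 Lower bounds

### 2.1 A lower bound for every algorithm

A *block* consists of two *long* intervals $[0,6]$, $[5,11]$ and four *short* intervals $[1,2]$, $[3,4]$, $[7,8]$, $[9,10]$. Two drones can serve a block, each taking one long interval and the two short intervals disjoint from it. Alternatively, one drone can take all four short intervals, but then the long ones need two more drones.

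The block represents a familiar six-element order from the theory of chain partitions (see [6] for this theory). We force the algorithm to choose between the two schedules too early.

**Theorem 1.** *Let $\alpha\ge4$ and let $k\ge1$ be an integer. There are a set of equal-cost intervals with $\omega=2k$ and two capacity sequences, with optima $2k$ and $3k$, such that every randomized online algorithm, even one that knows $\alpha$, satisfies*

1. *$\mathbb E[\mathsf{ALG}]\ge\mathsf{OPT}+(\alpha-2)\omega/8$ on at least one of the sequences, and*
2. *$\mathbb E[\mathsf{ALG}]\ge\frac{\alpha+8}{10}\,\mathsf{OPT}$ on at least one of the sequences.*

*Proof.* Let $N=\lceil\alpha/2\rceil-1$ and $s=\alpha/(4N)$. Since $2N<\alpha\le2N+2\le4N$, we have $1/2<s\le1$. Take $N$ disjoint translates of the block, and replace each interval by $k$ copies of cost $s$. A small perturbation makes the endpoints distinct without changing any intersection.

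There are $6Nk$ intervals, of which $2Nk$ are long, and $\omega=2k$. Batteries of capacity $\alpha$, $\alpha/4$ and $1$ hold $4N$, $N$ and one interval, respectively. Consider the sequences
$$\sigma_1=(\underbrace{\alpha,\dots,\alpha}_{2k},1,1,\dots),\qquad
\sigma_2=(\underbrace{\alpha,\dots,\alpha}_{k},\underbrace{\alpha/4,\dots,\alpha/4}_{2k},1,1,\dots).$$

On $\sigma_1$, each of the first $2k$ drones can take one long and two short intervals per block. So $\mathsf{OPT}(\sigma_1)=2k$. On $\sigma_2$, the first $k$ drones can take all the short intervals and the next $2k$ all the long ones. This fills every battery, so $\mathsf{OPT}(\sigma_2)=3k$.

Let $x$ be the number of long intervals that the algorithm assigns to the first $k$ drones. Its distribution is the same on both sequences. Within a block, a drone serves at most four intervals and at most one long interval. If it serves a long interval, it serves at most three intervals there.

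On $\sigma_1$, drones $k+1,\dots,2k$ serve at most $Nk$ long intervals. At least $Nk-x$ intervals remain, and each needs its own drone. Hence $\mathsf{ALG}(\sigma_1)\ge2k+Nk-x$.

On $\sigma_2$, the first $k$ drones serve at most $4Nk-x$ intervals, and the next $2k$ serve at most $2Nk$. Hence $\mathsf{ALG}(\sigma_2)\ge3k+x$. Therefore,
$$\mathbb E[\mathsf{ALG}(\sigma_1)]+\mathbb E[\mathsf{ALG}(\sigma_2)]\ge5k+Nk.$$
The two optima sum to $5k$. So one sequence has expected excess at least $Nk/2=N\omega/4$, and one has ratio at least $1+N/5$. Both claims follow from $N\ge(\alpha-2)/2$. ∎

In these instances $\mathsf{OPT}\le3\omega/2$. Consequently, for any constants $C$ and $\gamma<1/8$ and every sufficiently large $\alpha$, no algorithm guarantees
$$\mathbb E[\mathsf{ALG}]\le C\cdot\mathsf{OPT}+\gamma\,\alpha\omega+o(\omega)\qquad(\omega\to\infty).\tag{1}$$
Theorem 4 will achieve (1) with $C=4$ and $\gamma=1/8$.

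### 2.2 A lower bound for VariableSizeDS

The algorithm of [8] scans the intervals by left endpoint and gives each the smallest free color. It then serves the classes in order of color, filling each drone greedily from the current class only.

**Theorem 2.** *For every $\alpha\ge1$, the asymptotic ratio of $\mathsf{VariableSizeDS}$ is at least $\lceil2\alpha\rceil$.*

*Proof.* Let $h=\lceil2\alpha\rceil-1$. Choose $s\in(1/2,1]$ and $\varepsilon\in(0,1]$ with $hs+2\varepsilon\le\alpha$. For $k\ge1$, take the following intervals:

- $P_i=[-i,i]$ for $1\le i\le k$, each of cost $\varepsilon$;
- $P'_i=[i+5/4,\ k+2+i]$ for $0\le i<k$, each of cost $\varepsilon$;
- for $0\le i\le k$, a group of $h$ disjoint intervals of cost $s$ inside $(i+1/2,\ i+1)$.

The first $k+1$ drones have capacity $\alpha$ and the others have capacity $1$. One large drone can serve group $i$ together with $P_i$ and $P'_i$, where these exist. So $\mathsf{OPT}=\omega=k+1$.

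The algorithm gives colors $1,\dots,k$ to the $P_i$, and $P'_{i-1}$ inherits the color of $P_i$. All the groups receive color $k+1$. The first $k$ drones are spent on the first $k$ classes, and the next drone takes $h$ intervals. The remaining $kh$ intervals need one drone each. The ratio $(k+1+kh)/(k+1)$ tends to $h+1$. ∎

## 3 Drone scheduling through splicing of color classes

In this section, we reduce OVDS to an offline coloring problem.

**Definition 2 (deficiency).** For a coloring of $\mathcal I$, let $G(j)$ be the total cost of its $j$ costliest classes, or $W$ if there are fewer than $j$ classes. The *deficiency* of the coloring is $\delta=\max_{j\ge0}\,(T(j)-G(j))$.

Our algorithm maintains independent sets, called *lanes*, which initially are the color classes. It fills a drone with the beginning of one lane and the end of another. The two unused parts form a new lane. We borrow this idea from the preemptive scheduling algorithm of Gonzalez and Sahni [5] for uniform machines. Intervals cannot be preempted, but it is enough to set aside two of them.

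**Lemma 1.** *Let $X,Y\subseteq\mathcal I$ be independent sets with no common member and $c(Y)\le b<c(X)$. Then $X\cup Y$ can be partitioned into independent sets $Z$ and $Z'$, one interval $I\in X$, and at most one interval $J\in Y$, so that $c(Z)\le b<c(Z)+c(I)$.*

*Proof.* Sweep a point from left to right. Consider the total cost of the intervals of $X$ starting before it and the intervals of $Y$ starting after it. This cost goes from $c(Y)$ to $c(X)$, and it increases only when the point passes a left endpoint of $X$.

Let $I\in X$, with left endpoint $t$, be the interval at which this cost first exceeds $b$. Let $Z$ consist of the intervals of $X$ starting strictly before $t$ and those of $Y$ starting after $t$. Then $c(Z)\le b<c(Z)+c(I)$. The intervals of $Z\cap X$ are disjoint from $I$, so they end before $t$. Thus $Z$ is independent.

Let $J$ be the interval of $Y$ containing $t$, if there is one. The remaining set $Z'$ consists of the intervals of $Y$ ending before $t$ and those of $X$ starting after $t$. It is independent as well. ∎

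**Algorithm 1:** $\mathsf{SpliceDS}$

1. Let the lanes be the classes of a given coloring, and let the *reserve* be empty.
2. While some lane is non-empty, request a drone, and let $b$ be its capacity.
   - (a) If no lane costs more than $b$, assign the costliest lane to the drone and remove that lane.
   - (b) Otherwise, let $X$ be the cheapest lane of cost more than $b$. Let $Y$ be the costliest lane of cost at most $b$, or $\emptyset$ if there is none. Apply Lemma 1, assign $Z$ to the drone, replace $X$ and $Y$ by $Z'$, and move $I$ and $J$ to the reserve.
3. Request one drone for each interval in the reserve.

Every drone serves at least one interval, so the algorithm runs in polynomial time. It does not use the bounds on the capacities.

For the analysis, fix $m$. Let $R_i(j)$ be the total cost of the lanes after $i$ drones, omitting the $j$ costliest lanes. Let $Q_i(j)$ be the sum of $b_{i+1},\dots,b_m$, omitting the $j$ largest terms.

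**Lemma 2.** *Let $\Delta\ge0$. If $R_0(j)\le Q_0(j)+\Delta$ for all $j\ge0$, then the lanes that remain after $m$ drones cost at most $\Delta$ in total.*

*Proof.* We may assume that the lanes are not exhausted earlier. We prove by induction on $i\le m$ that $R_i(j)\le Q_i(j)+\Delta$ for all $j$. Since $Q_m(0)=0$, this suffices. For $b=b_{i+1}$, the definition of $Q$ gives
$$Q_{i+1}(j)\ge\max\{Q_i(j)-b,\ Q_i(j+1)\}.$$
It is therefore enough to show that
$$R_{i+1}(j)\le\max\{R_i(j)-b,\ R_i(j+1)\}.$$

In step (a), $R_{i+1}(j)=R_i(j+1)$. In step (b), sort the lanes by non-increasing cost, padding with empty lanes, so that $X$ and $Y$ have positions $p$ and $p+1$.

If $j<p$, the first $j$ lanes survive and the total cost of the lanes falls by more than $b$. Hence $R_{i+1}(j)\le R_i(j)-b$. If $j\ge p$, the first $j+1$ lanes are replaced by $j$ lanes and the others are unchanged. Hence $R_{i+1}(j)\le R_i(j+1)$. ∎

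**Theorem 3.** *Given a coloring with $q$ classes and deficiency $\delta$, $\mathsf{SpliceDS}$ uses at most $2\,\mathsf{OPT}+q+2\delta$ drones.*

*Proof.* Let $m=\mathsf{OPT}$. In an optimal schedule, the $j$ largest drones serve cost at most $T(j)$ and the others serve at most $Q_0(j)$. Thus
$$R_0(j)=W-G(j)\le T(j)+Q_0(j)-G(j)\le Q_0(j)+\delta.$$
By Lemma 2, the lanes cost at most $\delta$ after $m$ drones. Each step (b) lowers their cost by more than $1$, so there are at most $m+\delta$ such steps in all. We charge two drones to each of them, one for $Z$ and one for $I$.

Every other drone corresponds to a step (a) or to an interval $J$. In either case the number of non-empty lanes decreases, because $J$ exists only if $Y\ne\emptyset$. This number starts at $q$ and never increases, so there are at most $q$ other drones. ∎

**Corollary 1.** *There is a deterministic polynomial-time $(\alpha/2+3)$-competitive algorithm that knows nothing about future capacities. It is $3$-competitive if any two intervals are nested or disjoint.*

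*Proof.* Take any coloring with $\omega$ classes. For $j\ge\omega$ we have $G(j)=W\ge T(j)$. For $x=j/\omega\le1$ we have $G(j)\ge xW$ and
$$T(j)\le\min(\alpha j,W)\le(1-x)\alpha j+xW.$$
Hence $\delta\le\max_x\alpha\omega\,x(1-x)=\alpha\omega/4$. The first claim follows from Theorem 3 and $\omega\le\mathsf{OPT}$.

Now suppose that any two intervals are nested or disjoint. We recursively construct a coloring with $\omega$ classes and $G=F$, so that $\delta=0$. The empty family is trivial.

If there are several maximal intervals, split the family into two non-empty parts with no intersections between them. Color both parts and, for each $i$, unite their $i$-th costliest classes. Both $F$ and $G$ add over the parts.

Otherwise, one interval $I$ contains all the others. Color the others and give $I$ a new color. If $F'$ refers to the family without $I$, then $F(j)=\max\{F'(j),\,c(I)+F'(j-1)\}$ for $j\ge1$, and $G$ satisfies the same recurrence. ∎

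## 4 Improved algorithm using a coloring of small deficiency

We now reduce the deficiency from $\alpha\omega/4$ to about $\alpha\omega/16$. Coloring maximum $j$-colorable subgraphs for increasing $j$ is a known technique in sum coloring [7]. Here we take only a $1/K$ fraction of each subgraph, and we choose the values of $j$ at equally spaced slopes of $T$. We first explain how to take such fractions.

### 4.1 Rounding

The next lemma is a known case of balanced interval coloring [1]. We include its short proof.

**Lemma 3.** *Every $E\subseteq\mathcal I$ can be split in polynomial time into two parts so that, at every point, the numbers of intervals of the two parts containing that point differ by at most one.*

*Proof.* Let $e_1<e_2<\cdots$ be the endpoints. Join the two ends of each interval by an edge, and add the auxiliary edges $e_1e_2,\ e_3e_4,\dots$. The resulting multigraph is a union of cycles. Orient each cycle, and split the intervals according to their direction.

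A point that is not an endpoint is crossed equally often in both directions, and by at most one auxiliary edge. An endpoint lies in the same intervals as some nearby point that is not an endpoint. ∎

We apply this lemma by repeated halving, as is standard in discrepancy theory [11].

**Lemma 4.** *Let $K$ be a power of two. Suppose that every interval belongs to exactly $K$ of the sets $A_1,\dots,A_{2K}\subseteq\mathcal I$. In polynomial time we can partition $\mathcal I$ into possibly empty sets $D_1,\dots,D_{2K}$ such that, for all $v$ and $p$,*
$$\omega(D_v)\le\frac{\omega(A_v)}K+2K,\qquad\sum_{v\le p}c(D_v)\ge\frac1K\sum_{v\le p}c(A_v).$$

*Proof.* We describe a round that halves the number of sets containing each interval. For each interval, group the indices of its sets into pairs. For $v<w$, let $E_{vw}$ be the family of intervals having the pair $\{v,w\}$. Split $E_{vw}$ by Lemma 3. Delete the costlier part from $A_w$ and the other part from $A_v$. Call the resulting sets $A'_v$.

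The set $A_v$ is partitioned by fewer than $2K$ of these families. So $\omega(A'_v)\le\omega(A_v)/2+K$.

Next consider the contribution of $E_{vw}$ to the total cost of the first $p$ sets. If $p<v$, it is zero. If $v\le p<w$, at least half of it survives. If $p\ge w$, exactly half survives.

After $\log_2K$ rounds the sets form a partition. The additive errors in the first bound sum to at most $K(1+1/2+\cdots)=2K$. ∎

### 4.2 Computing the coloring

The constant $1/16$ comes from the following inequality.

**Lemma 5.** *Let $g\in[0,1]$, $u\in[-1,1]$, $z=g+u$ and $\theta=(1/2-u)^+$. Then*
$$(g-\theta)^++\theta z^+-g\min(1,z^+)\le\frac1{16}.$$

*Proof.* If $u\ge1/2$, the left side is $g(1-z)^+\le g(1/2-g)^+$. Otherwise $g-\theta=z-1/2$, and the left side equals
$$\begin{cases}0&\text{if }z\le0,\\ z(1/2-z)&\text{if }0\le z\le1/2,\\ (z-1/2)(1-z)&\text{if }1/2\le z\le1,\\ \theta(z-1)\le(1/2-u)u&\text{if }z\ge1.\end{cases}$$
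Each non-zero bound is a product of two numbers with sum $1/2$. ∎

**Lemma 6.** *Given $\mathcal I$ and $\alpha$, we can compute in polynomial time a coloring with at most $2\omega+4\omega^{2/3}$ classes and deficiency at most $\alpha\omega/16+10\alpha\omega^{2/3}$.*

*Proof.* If $W>\alpha\omega$, any coloring with $\omega$ classes has $G(j)\ge jW/\omega\ge\alpha j$ for $j\le\omega$, and so has deficiency $0$. Assume $W\le\alpha\omega$. Then $T(j)=W$ for $j\ge\omega$.

*Construction.* Let $K$ be the power of two with $\omega^{1/3}/2<K\le\omega^{1/3}$. For $1\le i\le\omega$, put
$$f_i=\frac{T(i)-T(i-1)}\alpha,\qquad g_i=\frac{\lfloor Kf_i\rfloor}K.$$
Both sequences are non-increasing and lie in $[0,1]$. For $1\le v\le2K$, let $a_v$ be the number of indices $i$ with $v>K(1-g_i)$. These indices are $1,\dots,a_v$. Let $S_v$ be a set attaining $F(a_v)$. Then
$$\omega(S_v)\le a_v,\qquad c(S_v)\ge T(a_v)=\alpha\sum_{i\le a_v}f_i.\tag{2}$$

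For $v>K$ we have $a_v=\omega$ and $S_v=\mathcal I$. So each interval lies in at least $K$ of the sets $S_v$. Put each interval $I$ into $A_v$ for the first $K$ indices $v$ with $I\in S_v$. Apply Lemma 4, and color each $D_v$ with $\omega(D_v)$ new colors.

*Number of colors in a prefix.* Fix $p\in\{0,\dots,2K\}$, and put
$$j_p=\sum_{v\le p}\omega(D_v),\qquad u=\frac pK-1,\qquad z_i=g_i+u.$$
The indices $v\le p$ with $i\le a_v$ are exactly the last $Kz_i^+$ elements of $\{1,\dots,p\}$. Since $A_v\subseteq S_v$, Lemma 4 and (2) give
$$j_p\le\frac1K\sum_{v\le p}a_v+4K^2=\sum_i z_i^++4K^2.\tag{3}$$
In particular, there are $j_{2K}\le2\omega+4\omega^{2/3}$ classes.

*Cost of a prefix.* Let $V=\{v\ge1:p-K<v\le p\}$. An interval $I$ belongs to exactly $\min(K,|\{v\le p:I\in S_v\}|)$ of the sets $A_1,\dots,A_p$. As $|V|\le K$, this is at least $|\{v\in V:I\in S_v\}|$. Moreover, exactly $K\min(1,z_i^+)$ indices $v\in V$ satisfy $i\le a_v$. By Lemma 4 and (2),
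$$G(j_p)\ge\sum_{v\le p}c(D_v)\ge\frac1K\sum_{v\in V}c(S_v)\ge\alpha\sum_i f_i\min(1,z_i^+).\tag{4}$$

*Deficiency.* Let $\theta=(1/2-u)^+\le3/2$. For every $j$,
$$T(j)=\alpha\sum_{i\le\min(j,\omega)}f_i\le\alpha\theta j+\alpha\sum_i(f_i-\theta)^+.$$
We combine this with (3), (4) and $g_i\le f_i\le g_i+1/K$, and then apply Lemma 5 to each term:
$$\begin{aligned}\frac{T(j_p)-G(j_p)}\alpha&\le\sum_{i=1}^{\omega}\Big[(g_i-\theta)^++\theta z_i^+-g_i\min(1,z_i^+)\Big]+\frac\omega K+6K^2\\&\le\frac\omega{16}+\frac\omega K+6K^2.\end{aligned}$$

If $j_p\le j<j_{p+1}$, then $G(j)\ge G(j_p)$ and
$$T(j)-T(j_p)\le\alpha\,\omega(D_{p+1})\le\alpha(\omega/K+2K).$$
If $j\ge j_{2K}$, then $G(j)=W$. Therefore,
$$\frac\delta\alpha\le\frac\omega{16}+\frac{2\omega}K+8K^2\le\frac\omega{16}+10\,\omega^{2/3}.$$
The last step uses $2/y+8y^2\le10$ for $y=K/\omega^{1/3}\in[1/2,1]$. ∎

Theorem 3 and Lemma 6 together give the matching upper bound.

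**Theorem 4.** *If the maximum capacity $\alpha$ is known, there is a deterministic polynomial-time online algorithm for OVDS with*
$$\mathsf{ALG}\le2\,\mathsf{OPT}+\Big(\frac\alpha8+2\Big)\omega+24\,\alpha\,\omega^{2/3}.$$
*Its asymptotic ratio is at most $\alpha/8+4$. Moreover, $1/8$ is the least $\gamma$ for which (1) can be achieved for all $\alpha$ with $C$ independent of $\alpha$.*

*Proof.* Run $\mathsf{SpliceDS}$ on the coloring of Lemma 6. Theorem 3 gives the displayed bound. Since $\omega\le\mathsf{OPT}$, we obtain the ratio, and also (1) with $C=4$ and $\gamma=1/8$. Theorem 1 excludes every smaller $\gamma$. ∎

## 5 A lower bound for every set of requests

Theorem 1 uses one particular set of requests. We now show that deficiency measures the difficulty of every set. Fix $\mathcal I$ and $\alpha$, and let $\delta^*$ be the least deficiency of a coloring of $\mathcal I$. Let $\rho^*$ be the best competitive ratio on $\mathcal I$ of a deterministic algorithm that knows $\alpha$ and has unlimited running time.

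**Theorem 5.** *For $\alpha\ge2$ and every non-empty $\mathcal I$,*
$$\max\Big\{1,\ \frac{\delta^*}{4\omega}-\frac14\Big\}\le\rho^*\le4+\frac{2\delta^*}\omega.$$
*Thus $\rho^*=\Theta(1+\delta^*/\omega)$.*

*Proof.* If $W>\alpha\omega$, a coloring with $\omega$ classes has deficiency $0$, and Theorem 3 applies. Assume $W\le\alpha\omega$. Then $T$ is constant for $j\ge\omega$, so the deficiency of any coloring is attained at some $j\le\omega$.

For the upper bound, take a coloring of deficiency $\delta^*$. Keep its $\omega$ costliest classes, and recolor the rest with at most $\omega$ colors. The deficiency does not increase, and Theorem 3 applies with $q\le2\omega$.

For the lower bound, assume $\delta^*>0$ and give the algorithm only drones of capacity $\alpha$. Its assignments form a coloring. Hence, for some $1\le j\le\omega$, its first $j$ drones serve cost at most $T(j)-\delta^*$.

We claim that $j$ drones of capacity $\alpha$ can serve cost at least $T(j)-2j$. Run $\mathsf{SpliceDS}$ with these drones on a $j$-coloring of a set attaining $F(j)$. For $h\le j$,
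$$R_0(h)\le\frac{j-h}jF(j)\le\alpha(j-h)+F(j)-T(j).$$
By Lemma 2 with $m=j$, cost at most $F(j)-T(j)$ remains in the lanes. The reserve holds at most $2j$ intervals, which proves the claim.

The intervals not served by this schedule cost at most $U=W-T(j)+2j$. Color them with $\omega$ colors, and cut each class greedily into pieces of cost at most $\alpha$. Every piece except the last of its class costs more than $\alpha-1\ge\alpha/2$. So there are at most $\omega+2W/\alpha\le3\omega$ pieces.

Now present $j$ drones of capacity $\alpha$, then one drone of capacity $\max(1,c(P))$ for each piece $P$, and then drones of capacity $1$. On this sequence, $\mathsf{OPT}\le j+3\omega\le4\omega$.

After $j$ drones, the online algorithm has unserved cost at least $W-T(j)+\delta^*=U+\delta^*-2j$. For every $h$, the next $h$ drones have total capacity at most $U+h$. Therefore $\mathsf{ALG}\ge j+(\delta^*-2j)\ge\delta^*-\omega$. ∎

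## 6 Conclusion

We have shown that the optimal coefficient of $\alpha\omega$ in the guarantee (1) for OVDS is exactly $1/8$, for both deterministic and randomized algorithms that know the maximum capacity. In the asymptotic competitive ratio, the leading term $2\alpha$ of [8] can be lowered to $\alpha/8$, but not below $\alpha/10$.

We have not closed the gap between these last two constants. It arises because the upper bound uses $\omega\le\mathsf{OPT}$, whereas one of our two hard sequences has $\mathsf{OPT}=3\omega/2$. It also remains open whether the coefficient $1/8$ can be attained without knowing the maximum capacity, and whether the term $\alpha\omega^{2/3}$ can be removed.
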